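\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Kurt}{\mathrm{Kurt}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}[section]

\title{A Short Proof of the Scaling Laws for a Hierarchical Language Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the scaling laws of Gaitonde, Koehler, Mossel, Shin and Sly for bounded-context generation of the \emph{Ising broadcast process}: the log-variance of the generated sum is asymptotically linear in the context depth, and the kurtosis tends to $3$. The proof rests on one formula for the conditional mean of an arbitrary function of the next block. It yields two scalar recursions for the variance and two more for the fourth moment. We obtain the variance exactly, and the kurtosis limit with a rate and without the Kesten--Stigum condition. We also include brief proofs of the two companion theorems, on colorings and on reasoning.
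\end{abstract}

\section{Introduction}

A language model with a short context window can get every short passage right and still get the whole text wrong. To measure this effect one needs a language whose law is known. \citet{gkmss}, henceforth GKMSS, took the leaves of a broadcast process on a tree as such a language. They determined how the statistics of the generated text depend on the context length, and found that trained transformers follow the predicted curves. This paper gives a simpler derivation of those predictions.

\paragraph{The language and its bounded-context imitation.} A uniform sign is placed at the root of a $d$-ary tree of height $h$ and passed downward, with correlation $\rho$ across each edge. The text is the sequence of $d^h$ leaf signs. The autoregressive imitation writes this text in blocks of $d^w$ leaves, seeing only the preceding block. The statistic of interest is the sum of all signs written.

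\paragraph{Our analysis: appending one block at a time.} GKMSS expand powers of the sum and evaluate the correlation of each pair and quadruple of blocks. We ask instead how the moments change when one block is appended. Let $m(y)$ be the posterior mean of a block's root given its leaves $y$, and let $\av{g}$ be the mean of a function $g$ of one block. Then
\[
 \E[\,g(\text{next block})\mid\text{past}\,]=\av{g}+\alpha\av{gm}\,m(\text{current block})
\]
for a number $\alpha\le\rho^2$. So the moments of the running sum, with and without a factor $m$, satisfy closed linear recursions, whose coefficients involve only one block.

\subsection{Summary of our results}

\paragraph{Scaling law for the variance.} Two recursions give the variance in closed form, and the scaling law follows with the constants of GKMSS (Theorem~\ref{thm:variance}). This replaces their auxiliary chain with two hidden spins per block, the correlation and rerandomization arguments for that chain (their Lemmas B.1, D.1 and D.2), and the limit of a double sum. We do not use the Kesten--Stigum reconstruction theorem.

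\paragraph{Gaussian kurtosis.} Two further recursions show that the kurtosis is $3+O(d^{-(h-w)})$, for every $\rho<1$ and every $w<h$ (Theorem~\ref{thm:kurtosis}). The only extra input is that a single block has kurtosis at most $3$. This replaces the asymptotics of the third and fourth moments on the tree (their Propositions C.2 and C.3), the six lemmas on the patterns formed by four block indices (D.3--D.8), and the three summation lemmas (H.1--H.3).

\paragraph{Colorings and reasoning.} So that all four theorems of GKMSS are covered, we also prove their results on inconsistent colorings and on exact sampling with logarithmic memory (Theorems~\ref{thm:coloring} and~\ref{thm:reasoning}). Their arguments for these are already short, and we follow them. Our one change is that a single coupon-collector bound proves both the coloring theorem and the freezing estimate that they cite.

\subsection{Related Work}

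\paragraph{Hierarchical language models.} Broadcasting on trees was proposed as a model of hierarchical data by \citet{mossel}. The autoregressive process and the four theorems are due to GKMSS, and theirs is the only earlier proof we know. We keep three elementary steps of it: the second moment of a block, the limiting law of the distance between adjacent blocks, and the monotonicity of the reconstruction advantage. They also exploit the fact that an even function of a block is independent of its root.

\paragraph{Reconstruction and freezing.} The posterior mean $m$ is the standard tool for reconstruction on trees. Our one-step formula combines two known facts: conditioning on the root tilts the law of the leaves by $1\pm m$, and an added edge multiplies $m$ by $\rho$ \citep[Lemmas 1 and 3]{bcmr}. The induction that shows freezing of colorings comes from \citet{mp}, \citet{semerjian} and \citet[Lemma 7]{sly}.

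\paragraph{Other related work.} The one-step formula says that consecutive blocks have joint density $1+\alpha m(y)m(y')$ relative to independent ones. Such densities go back to \citet{sarmanov}, and \citet{longla} studies Markov chains built from them. Our bound on the kurtosis of a block is the tree case of an inequality of \citet{lebowitz}. We cite these works for credit only, and prove every fact that we use.

\subsection{Organization}
Section~\ref{sec:model} defines the two processes, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:limits} discusses their scope. The proofs are in the appendices.

\section{The Broadcast Process as a Language Model}\label{sec:model}

Let $T_{d,h}$ be the $d$-ary tree of height $h$, where $d\ge2$, and let $\Sigma$ be a finite alphabet.

\begin{defn}[Broadcast Model]
Let $\kappa$ be a transition kernel and $\nu$ a distribution on $\Sigma$. Label the root of $T_{d,h}$ by a sample from $\nu$. Working downward, give each child $v$ of a vertex $u$ an independent label $X_v\sim\kappa(X_u,\cdot)$. The \emph{true language} is the law of the leaf labels, read from left to right.
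\end{defn}

In the \emph{Ising} model, $\Sigma=\{\pm1\}$ and $\kappa(x,x')=(1+\rho xx')/2$ with $0\le\rho<1$. In the \emph{coloring} model, $\Sigma=[q]$ and $\kappa(x,\cdot)$ is uniform on $[q]\setminus\{x\}$. In both, $\nu$ is uniform.

Fix a \emph{context depth} $0\le w<h$ and put $N=d^{h-w}$. The tree has $N$ subtrees of height $w$. A \emph{block} is the sequence of leaf labels of one of them.

\begin{defn}[Autoregressive Broadcast Process]\label{def:ar}
Draw $Y_1$ from the law of a block of the true language. Given $Y_1,\dots,Y_n$, choose one of the $N-1$ pairs of adjacent block positions, uniformly and independently. Draw $Y_{n+1}$ from the true conditional law of the right block of this pair, given that the left block equals $Y_n$. The output is $(Y_1,\dots,Y_N)$.
\end{defn}

The roots of the chosen pair are at distance $2s$ for some $s\in\{1,\dots,h-w\}$, and the pair matters only through $s$. Drawing $s$ directly gives Definition 2.2 of GKMSS.

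\section{Theoretical results}\label{sec:results}

\subsection{Ising Broadcast Process}

Let $W$ be the sum of the $d^h$ signs in the text. Let $R$ and $Y$ be the root and the leaves of an Ising broadcast of height $w$, and set
\[
 m(y)=\E[R\mid Y=y],\qquad q_w=\E[m(Y)^2],\qquad q^*=\lim_{w\to\infty}q_w .
\]
The limit exists by Lemma~\ref{lem:limits}. For $d\rho^2>1$ define
\[
 C=\Bigl(1-\frac1d\Bigr)\frac{d\rho^2}{d\rho^2-1},\qquad
 \alpha^*=\frac{(d-1)\rho^2}{d-\rho^2},\qquad
 A=C+\frac{2\alpha^*}{1-\alpha^*q^*}\ \ge\ C .
\]
GKMSS denote $C$ and $A$ by $C_{d,\rho}(2)$ and $A_{d,\rho}(2)$. The following is their Theorem 3.1.

\begin{thm}\label{thm:variance}
Fix $d\ge2$ and $0<\rho<1$ with $d\rho^2>1$. As $w\to\infty$ and $h-w\to\infty$, the autoregressive process satisfies
\[
 \log\bigl(d^{-h}\Var(W)\bigr)=w\log(d\rho^2)+\log A+o(1).
\]
As $h\to\infty$, the true language satisfies
\[
 \log\bigl(d^{-h}\Var(W)\bigr)=h\log(d\rho^2)+\log C+o(1).
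\]
\end{thm}

Their Theorem 3.2 says that, under the same hypotheses, the autoregressive kurtosis $\Kurt(W)=\E[W^4]/\E[W^2]^2$ tends to $3$. We prove a stronger statement.

\begin{thm}\label{thm:kurtosis}
For each $0\le\rho<1$ there is a constant $K_\rho$ such that, for all $d\ge2$ and $0\le w<h$, the autoregressive process satisfies
\[
 |\Kurt(W)-3|\le K_\rho\,d^{-(h-w)}.
\]
\end{thm}

Gaussian kurtosis therefore requires only that the number of blocks be large.

\begin{rmk}
The condition $\rho<1$ is implicit in GKMSS (see their Proposition B.3). It is necessary, since $W=\pm d^h$ when $\rho=1$. They define $\alpha^*$ as the limit of $\E[\rho^{2s}]$, which Lemma~\ref{lem:limits} evaluates. In their description of the limiting geometric law of $s$, the parameter $1/d$ should be read as the probability of continuing.
\end{rmk}

\subsection{Coloring Broadcast Process}

For $q\ge3$ put
\[
 d_q=\frac{(q-1)^2}{q-2}\cdot\frac{\log q+\log\log q}{1-1/\log q}
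 =q\bigl(\log q+\log\log q+1+o_q(1)\bigr).
\]
The next result is Theorem 3.3 of GKMSS, with both of its $o_q(1)$ terms made explicit.

\begin{thm}\label{thm:coloring}
Let $d\ge d_q$ and $0\le w<h$. With probability at least $1-1/\log q$, the output of the autoregressive coloring process has no extension to a proper coloring of $T_{d,h}$.
\end{thm}

\subsection{Autoregressive Models with Reasoning}

A \emph{reasoning model} has a finite set $\mathcal M$ of memory states. At each step it reads its state and the preceding block, or an empty prompt at the first step. It then samples a new block and a new state. Only the blocks are output. The last result is Theorem 3.4 of GKMSS.

\begin{thm}\label{thm:reasoning}
For all $\kappa,\nu$ and $0\le w\le h$, some reasoning model with $|\mathcal M|=(d|\Sigma|)^{h-w}$ generates the true language exactly. For $w=0$, its context and memory total $O(h\log(d|\Sigma|))$ bits.
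\end{thm}

\section{Limitations}\label{sec:limits}
Like the theorems of GKMSS, ours concern generation by whole blocks, and do not cover a window that slides by one token. As in their work, $q^*$ is given only as a limit. We bypass their constants for the third and fourth moments of the true language, which appear in none of the four theorems, and so we do not recover them.

\begin{thebibliography}{9}

\bibitem[Borgs et~al.(2006)]{bcmr}
C.~Borgs, J.~Chayes, E.~Mossel and S.~Roch.
The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels.
In \emph{Proceedings of FOCS}, 2006. arXiv:math/0604366.

\bibitem[Gaitonde et~al.(2026)]{gkmss}
J.~Gaitonde, F.~Koehler, E.~Mossel, J.~Shin and A.~Sly.
A hierarchical language model with predictable scaling laws and provable benefits of reasoning.
arXiv:2605.13687, 2026.

\bibitem[Lebowitz(1974)]{lebowitz}
J.~L. Lebowitz.
GHS and other inequalities.
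\emph{Communications in Mathematical Physics}, 35:87--92, 1974.

\bibitem[Longla(2023)]{longla}
M.~Longla.
New copula families and mixing properties.
arXiv:2308.11074, 2023.

\bibitem[Mossel(2016)]{mossel}
E.~Mossel.
Deep learning and hierarchal generative models.
arXiv:1612.09057, 2016.

\bibitem[Mossel and Peres(2003)]{mp}
E.~Mossel and Y.~Peres.
Information flow on trees.
\emph{Annals of Applied Probability}, 13(3):817--844, 2003.

\bibitem[Sarmanov(1966)]{sarmanov}
O.~V. Sarmanov.
Generalized normal correlation and two-dimensional Fr\'echet classes.
\emph{Doklady Akademii Nauk SSSR}, 168, 1966.

\bibitem[Semerjian(2008)]{semerjian}
G.~Semerjian.
On the freezing of variables in random constraint satisfaction problems.
\emph{Journal of Statistical Physics}, 130(2):251--293, 2008.

\bibitem[Sly(2009)]{sly}
A.~Sly.
Reconstruction of random colourings.
\emph{Communications in Mathematical Physics}, 288(3):943--961, 2009.

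\end{thebibliography}

\appendix

\section{Overview of the Appendix}
Appendices~\ref{sec:prelim} and~\ref{sec:block} record the facts we need about the tree. Appendix~\ref{sec:ar} contains the main argument and proves Theorems~\ref{thm:variance} and~\ref{thm:kurtosis}. Appendices~\ref{sec:coloring} and~\ref{sec:reasoning} prove the companion theorems and are independent of the rest.

\section{Further Preliminaries}\label{sec:prelim}

With $s$ as in Section~\ref{sec:model}, put
\[
 \alpha=\E[\rho^{2s}],\qquad\beta=\alpha q_w,\qquad\text{so that}\quad 0\le\beta\le\alpha\le\rho^2<1 .
\]

\begin{lem}\label{lem:limits}
We have $\alpha\to\alpha^*$ as $h-w\to\infty$. The sequence $q_w$ is nonincreasing, and hence converges.
\end{lem}
\begin{proof}
There are $Nd^{-j}$ vertices lying $j$ levels above the block roots. Each is the least common ancestor of $d-1$ adjacent pairs. Hence
\[
 \alpha=\frac{(d-1)N}{N-1}\sum_{j=1}^{h-w}(\rho^2/d)^j\longrightarrow\alpha^* .
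\]
Let $Y^{(w)}$ denote the labels at depth $w$ below $R$. The Markov property gives $\E[R\mid Y^{(w+1)}]=\E\bigl[\E[R\mid Y^{(w)}]\bigm|Y^{(w+1)}\bigr]$, so $q_{w+1}\le q_w$ by Jensen's inequality.
\end{proof}

\section{Moments of the Ising Language}\label{sec:block}

Let $Z$ be the sum of the leaves of an Ising broadcast of height $w$ with root $R$, and let $M_w=\E[Z^2]$. The products $X_uX_v$ over edges $uv$ are independent signs of mean $\rho$. For any two vertices $u$ and $v$, the product $X_uX_v$ equals the product of these signs along the path from $u$ to $v$. Thus $\E[X_uX_v]=\rho^{\operatorname{dist}(u,v)}\ge0$.

\begin{lem}\label{lem:second}
We have $\E[ZR]=(d\rho)^w$. If $d\rho^2>1$, then $M_w/(d\rho)^{2w}\to C$ as $w\to\infty$.
\end{lem}
\begin{proof}
Each of the $d^w$ leaves is at distance $w$ from the root, which gives the first claim. Each is at distance $2j$ from $(1-1/d)d^j$ leaves, for $1\le j\le w$. With $\lambda=d\rho^2$,
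\[
 \frac{M_w}{(d\rho)^{2w}}=\lambda^{-w}\Bigl(1+\Bigl(1-\frac1d\Bigr)\sum_{j=1}^w\lambda^j\Bigr)\longrightarrow C.\qedhere
\]
\end{proof}

The next lemma is needed only for the kurtosis.

\begin{lem}\label{lem:fourth}
We have $\E[Z^4]\le3M_w^2$.
\end{lem}
\begin{proof}
Take leaves $i,j,k,l$, with repetitions allowed, and split them into two pairs of least total distance. The two connecting paths share no edge. Indeed, a shared edge would have one endpoint of each path on each side, and pairing the endpoints on the same side would reduce the total distance. The products along the two paths are therefore independent. So $\E[X_iX_jX_kX_l]$ equals one of the three nonnegative terms of
\[
 \E[X_iX_j]\,\E[X_kX_l]+\E[X_iX_k]\,\E[X_jX_l]+\E[X_iX_l]\,\E[X_jX_k],
\]
and is at most their sum. Now sum over $i,j,k,l$.
\end{proof}

\section{Moments of the Autoregressive Ising Process}\label{sec:ar}

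\subsection{The One-Step Formula}

For a function $g$ of a block, write $\av g=\E[g(Y)]$, where $Y$ is a block of the true language. Call $g$ \emph{even} if $g(-y)=g(y)$ and \emph{odd} if $g(-y)=-g(y)$. By sign symmetry, $m$ is odd and every odd function has mean zero. Put $m_n=m(Y_n)$ for $n\ge1$, and $m_0=0$.

\begin{lem}\label{lem:step}
For every $n\ge0$ and every $g$,
\[
 \E[g(Y_{n+1})\mid Y_1,\dots,Y_n]=\av g+\alpha\av{gm}\,m_n .
\]
The right side is $\av g$ if $g$ is even, and $\alpha\av{gm}\,m_n$ if $g$ is odd.
\end{lem}
\begin{proof}
The case $n=0$ is the definition of $Y_1$. For $n\ge1$, take blocks $Y,Y'$ of the true language whose roots $R,R'$ are at distance $2s$. Since $R'$ is a uniform sign,
\[
 \E[g(Y')\mid R']=\av g+\E[g(Y')R']\,R'=\av g+\av{gm}\,R'.
\]
The sequence $Y\to R\to R'\to Y'$ is a Markov chain, with $\E[R'\mid R]=\rho^{2s}R$ and $\E[R\mid Y]=m(Y)$. Hence $\E[g(Y')\mid Y]=\av g+\rho^{2s}\av{gm}\,m(Y)$. Average over $s$.
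\end{proof}

\subsection{Variance}

Let $f=Z/\sqrt{M_w}$ be the normalized sum of a block. It is odd, $\av{f^2}=1$, and by Lemma~\ref{lem:second} and Cauchy--Schwarz,
\[
 \mu:=\av{fm}=\frac{\E[ZR]}{\sqrt{M_w}}=\frac{(d\rho)^w}{\sqrt{M_w}}\in[0,1].
\]
Let $S_n=f(Y_1)+\dots+f(Y_n)$, with $S_0=0$. Then $W=\sqrt{M_w}\,S_N$, and $\E[W]=0$ by sign symmetry.

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Put $a_n=\E[S_nm_n]$ and $v_n=\E[S_n^2]$. Substitute $S_{n+1}=S_n+f(Y_{n+1})$, and apply Lemma~\ref{lem:step} to the odd functions $m,f$ and the even functions $fm,f^2$. Since $\alpha\av{m^2}=\beta$, this gives
\begin{equation}\label{eq:rec2}
 a_{n+1}=\beta a_n+\mu,\qquad v_{n+1}=v_n+2\alpha\mu\,a_n+1 .
\end{equation}
Both sequences start at zero, so
\begin{equation}\label{eq:sol2}
 a_n=\mu\,\frac{1-\beta^n}{1-\beta},\qquad
 v_n=\sigma^2n-2\alpha\mu^2\,\frac{1-\beta^n}{(1-\beta)^2},\qquad
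 \text{where }\ \sigma^2=1+\frac{2\alpha\mu^2}{1-\beta}.
\end{equation}
Now $\Var(W)=M_wv_N$, $M_w\mu^2=(d\rho)^{2w}$ and $d^h(d\rho^2)^w=N(d\rho)^{2w}$. We obtain the exact formula
\[
 \frac{\Var(W)}{d^h(d\rho^2)^w}
 =\frac{M_w}{(d\rho)^{2w}}+\frac{2\alpha}{1-\beta}-\frac{2\alpha(1-\beta^N)}{N(1-\beta)^2}.
\]
By Lemmas~\ref{lem:limits} and~\ref{lem:second}, the sum of the first two terms tends to $A$. The last term tends to zero, because $\beta\le\rho^2$ and $N\to\infty$. Taking logarithms proves the first claim. For the true language $\Var(W)=M_h$, and the second claim is Lemma~\ref{lem:second} at height $h$.
\end{proof}

\subsection{Fourth Moment}

Equations \eqref{eq:rec2} and \eqref{eq:sol2} did not use $d\rho^2>1$, so they hold for all $0\le\rho<1$. Below, the constants in $O(\cdot)$ depend only on $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:kurtosis}]
Put $b_n=\E[S_n^3m_n]$ and $u_n=\E[S_n^4]$. The binomial theorem and Lemma~\ref{lem:step} give, as before,
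\begin{align*}
 b_{n+1}&=\beta b_n+3\mu v_n+\bigl[\,3\alpha\av{f^2m^2}\,a_n+\av{f^3m}\,\bigr],\\
 u_{n+1}&=u_n+4\alpha\mu\,b_n+6v_n+\bigl[\,4\alpha\av{f^3m}\,a_n+\av{f^4}\,\bigr].
\end{align*}
By \eqref{eq:sol2} and $\beta\le\rho^2$, we have $a_n=O(1)$, $\sigma^2=O(1)$ and $v_n=\sigma^2n+O(1)$. Also $|m|\le1$, and $\av{f^4}\le3$ by Lemma~\ref{lem:fourth}. Both square brackets are therefore $O(1)$.

The first recursion now says that $e_n:=b_n-3\mu\sigma^2n/(1-\beta)$ satisfies $e_{n+1}=\beta e_n+O(1)$. As $e_0=0$, it follows that $e_n=O(1)$. The second recursion becomes
\[
 u_{n+1}-u_n=6\sigma^2n\Bigl(\frac{2\alpha\mu^2}{1-\beta}+1\Bigr)+O(1)=6\sigma^4n+O(1).
\]
Summing over $n<N$ gives $u_N=3\sigma^4N^2+O(N)=3v_N^2+O(N)$. Finally, $v_N\ge N$ by \eqref{eq:rec2}, since $a_n\ge0$. Hence
\[
 \Kurt(W)=u_N/v_N^2=3+O(1/N).\qedhere
\]
\end{proof}

\section{Inconsistent Colorings}\label{sec:coloring}

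\begin{proof}[Proof of Theorem~\ref{thm:coloring}]
Put $L=\log q$ and $\theta=(q-2)/(q-1)^2\le1/q$. The hypothesis reads $d\theta(1-1/L)\ge L+\log L$. Say that the leaves of a tree \emph{force} the color $c$ if every proper coloring that extends them gives $c$ to the root.

Suppose that the leaves of $d$ trees are revealed in turn. Suppose also that, for every $c$ in a set $B\subseteq[q]$, each tree forces $c$ with probability at least $\theta(1-1/L)$ given the earlier leaves. A union bound gives
\begin{equation}\label{eq:coupon}
 \Pr(\text{some $c\in B$ is forced by none of the trees})\le q\,e^{-d\theta(1-1/L)}\le1/L .
\end{equation}

We first apply this to the true process. Let $p_k$ be the probability that the leaves of a broadcast of height $k$ force its root color. By symmetry it is the same for each root color. We claim that $p_k\ge1-1/L$ for all $k$. Clearly $p_0=1$. Assume the claim for $k$, and condition a broadcast of height $k+1$ on its root color $c_0$. Its $d$ subtrees are independent, and each forces a given $c\ne c_0$ with probability $p_k/(q-1)\ge\theta(1-1/L)$. If every $c\neq c_0$ is forced by some subtree, the root must have color $c_0$. So \eqref{eq:coupon} with $B=[q]\setminus\{c_0\}$ completes the induction.

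We now apply it to the autoregressive process. The entries of $\kappa^2$ are $1/(q-1)$ and $\theta$. Hence all entries of $\kappa^{2s}=\kappa^{2s-2}\kappa^2$ are at least $\theta$. Given the past, each block is broadcast from a root whose law is a mixture of rows of these matrices, or is uniform for the first block. The block therefore forces any given color with conditional probability at least $\theta p_w\ge\theta(1-1/L)$. By \eqref{eq:coupon} with $B=[q]$, with probability at least $1-1/L$ each color is forced by one of $Y_1,\dots,Y_d$. No color is then available for the common parent of their roots.
\end{proof}

\section{Exact Sampling with Reasoning}\label{sec:reasoning}

\begin{proof}[Proof of Theorem~\ref{thm:reasoning}]
We use the depth-first sampler of GKMSS. The memory holds the position of the latest block and the labels of the $h-w$ proper ancestors of its root. This takes $(d|\Sigma|)^{h-w}$ states. On the empty prompt, draw the root label from $\nu$ and broadcast down to the leaves of the first block. At each later step, move to the next position, keep the labels of the ancestors shared with the preceding block, and broadcast from the lowest of them down to the leaves of the new block. The blocks below any vertex are consecutive. So each non-root vertex is labeled exactly once, by a fresh draw from $\kappa$ given its parent's label, and the output has the law of the true language.
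\end{proof}

\end{document}
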